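\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\mathsf T}
\newcommand{\eqs}{\equiv_{\mathrm s}}
\newcommand{\eqsa}{\equiv_{\mathrm{sa}}}

\begin{document}
\title[From One Decision to a World Model]
{From One Decision to a World Model\\
Identifiability of Transition Kernels from a Single State}
\author{Claude}
\date{Autonomous unpublished manuscript}

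\begin{abstract}
We show that one decision can determine a model of the whole environment.
Fix a state \(o\) of a discounted Markov decision process with \(n\) states
and \(m\) actions, where \(3\le m\le n/2\). Suppose we learn which actions
are optimal at \(o\) for each state reward \(r(s)\), and observe nothing at
any other state. For almost every transition kernel, this determines the
kernel up to the names of the unobserved actions and the transformations
\[
e_s^{\tr}-\gamma Q_{s,a}=(e_s^{\tr}-\gamma P_{s,a})L^{-1},
\qquad L\one=\one.
\]
Batra showed that these transformations cannot be detected even by observing
every state under every state--action reward. Two actions at \(o\) are not
enough. For generic rational kernels, the model can be computed with
polynomially many queries, starting from two rewards that lead to different
choices.

When every state is observed, we parameterize the state-reward equivalence
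class of almost every kernel with at least four states, two of which offer a
choice. This answers a question of Batra outside a null set. For a broad
family of sparse kernels the class is a single point. Finally, we classify
for every kernel what one state reveals under state--action rewards.
\end{abstract}

\maketitle

\section{Introduction}

A good choice now depends on the choices that will be available later. The
action taken at one state therefore carries information about states that
the agent has not yet reached. This paper asks how much. We find that,
typically, it carries all the information that optimal actions at all states
could provide.

Our starting point is a theorem of Batra~\cite{batra2026}. Two kernels \(P\)
and \(Q\) have the same optimal actions, at every state and for every reward
\(r(s,a)\), exactly when \(Q=\Phi_L(P)\) for an invertible matrix \(L\) with
\(L\one=\one\). Here \(\Phi_L\) is defined by
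\begin{equation}
e_s^{\tr}-\gamma\,\Phi_L(P)_{s,a}=(e_s^{\tr}-\gamma P_{s,a})L^{-1}.
\label{eq:Phi}
\end{equation}
The observer in that theorem sees every state and can pay for each action
separately. Batra shows by example that rewards \(r(s)\) can reveal less,
and leaves open a direct description of what they reveal.

We remove both advantages at once. Fix one state \(o\), and assume only that
\begin{equation}
\Opt_{P,r}(o)=\Opt_{Q,r}(o)
\qquad\text{for every state reward }r.
\label{eq:question}
\end{equation}
An action at another state is now neither observed nor rewarded. Our main
result, Theorem~\ref{thm:main}, says that its transition row is recovered
nonetheless. Suppose that \(o\) has at least three actions, that some other
state offers a choice, and that \(|A(o)|+|A(t)|\le n\) for \(t\ne o\). Then
for almost every \(P\), each \(Q\) satisfying \eqref{eq:question} is of the
form \(\Phi_L(P)\), after renaming the actions away from \(o\). The decision
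at \(o\) thus determines a model in which one can plan optimally from every
state, for every state--action reward.

The proof studies the rewards for which all actions at \(o\) are tied. They
form a piecewise linear surface, which bends whenever the optimal plan
changes at some other state \(t\). The two pieces meeting at a bend span a
space containing exactly one coordinate vector, namely \(e_t\). The bend
therefore names the state that caused it, and the adjacent decision
boundaries give the change in its transition row. Theorem~\ref{thm:algorithm}
turns this geometry into a polynomial-time algorithm.

We then restore each of the two advantages separately. If every state is
observed, Theorem~\ref{thm:all-states} describes the state-reward equivalence
class explicitly. With at least four states and between two and \(n\) actions
at each, almost every \(P\) satisfies
\[
P\eqs Q\quad\Longleftrightarrow\quad P\eqsa Q
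\qquad\text{for every }Q.
\]
In this range, the gap between the two reward classes is confined to a null
set. For many sparse kernels, state rewards determine every transition
probability (Corollary~\ref{cor:sparse}). If instead one state is observed
under state--action rewards, no genericity is needed
(Theorem~\ref{thm:sa-one}). For example, a strongly connected deterministic
environment with at least two successors per state is determined exactly by
the first move from any one state.

The closest earlier work, apart from \cite{batra2026}, is the following.
Letcher et al.~\cite{letcher2026} recover the kernel from numerical
\(Q\)-values at all state--action pairs, and Reddy et al.~\cite{reddy2018}
fit dynamics to soft-optimal demonstrations. Richens et
al.~\cite{richens2025} and Cifuentes~\cite{cifuentes2026} read transition
probabilities from choices and allow suboptimal agents, but they use
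temporally extended goals built around the transition being measured. Harwood
et al.~\cite{harwood2026} argue for state rewards as a more natural class,
and compute the information in one optimal policy under a uniform prior on
kernels. Our almost-everywhere statements hold with probability one under
that prior. The idea of reading hidden parameters from the bends of a
piecewise linear object comes from work on ReLU
networks~\cite{rolnick2020,grillo2026}. In particular, Carlini et
al.~\cite{carlini2025} follow the bends of a decision boundary. Those
networks are feedforward, whereas the optimal value solves a recurrent
equation and has the different symmetry group \eqref{eq:Phi}.

\section{Discounted Markov decision processes}

\subsection{The model}

We use the notation of \cite{batra2026}. The states are \(S=\{1,\dots,n\}\),
the finite action sets are \(A(s)\), and \(N=\sum_s|A(s)|\). A \emph{choice
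state} has at least two actions. A kernel \(P\) consists of probability rows
\(P_{s,a}\), and \(\gamma\in(0,1)\) is fixed. The vectors \(e_s\) and
\(\one\) are columns. Policies are deterministic and stationary, \(P^\pi\)
has rows \(P_{s,\pi(s)}\), and
\[
G_P^\pi:=(I-\gamma P^\pi)^{-1}.
\]
The optimal value for a reward \(r\) is \(V^*_{P,r}\), and the optimal
actions at \(s\) form the set \(\Opt_{P,r}(s)\). A policy is optimal exactly
when all its advantages are nonpositive, and the optimal actions are then
those of advantage zero~\cite{puterman1994}.

\begin{definition}
Write \(P\eqs^oQ\) if \(\Opt_{P,r}(o)=\Opt_{Q,r}(o)\) for all state rewards,
and \(P\eqsa^oQ\) if this holds for all state--action rewards. Write
\(P\eqs Q\) or \(P\eqsa Q\) if the corresponding relation holds at every
state \(o\).
\end{definition}

Let \(\mathcal G\) be the group of invertible matrices with \(L\one=\one\).

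\begin{theorem}[{Batra \cite[Theorem 3.4]{batra2026}}]
\label{thm:batra}
\(P\eqsa Q\) if and only if \(Q=\Phi_L(P)\) for some \(L\in\mathcal G\). In
that case \(L=G_Q^\pi(I-\gamma P^\pi)\) for every policy \(\pi\).
\end{theorem}

For state rewards, the map \(r\mapsto V^*_{P,r}\) is a piecewise linear
homeomorphism of \(\R^n\). By the Bellman equation, its inverse is
\[
B_P(v)(s):=v(s)-\gamma\max_{a\in A(s)}P_{s,a}v.
\]
The optimal actions for \(r=B_P(v)\) are the maximizers in this formula, and
we also call them optimal at \(v\). The \emph{number of ties} at \(r\), or at
\(v\), is \(\sum_s(|\Opt_{P,r}(s)|-1)\).

\subsection{Influence matrices}

For a policy \(\pi\), define the row vectors
\[
X_P^\pi(s,a):=\gamma\,(P_{s,a}-P_{s,\pi(s)})\,G_P^\pi .
\]
Entry \(t\) is the change in discounted visits to \(t\) caused by deviating
once to \(a\). The \emph{influence matrix} \(X_P^\pi\) consists of the rows
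with \(a\ne\pi(s)\). It belongs to the space \(\mathcal X\) of
\((N-n)\times n\) matrices with zero row sums. We drop the subscript when the
kernel is clear. With \(r^\pi(s)=r(s,\pi(s))\), the advantage of \(a\)
relative to \(\pi\) is
\begin{equation}
r(s,a)-r(s,\pi(s))+X^\pi(s,a)\,r^\pi .
\label{eq:advantage}
\end{equation}
In particular, if \(\pi\) is optimal for a state reward \(r\), the ties
correspond to the rows of \(X^\pi\) that vanish at \(r\).

Let \(\sigma\) be another policy, and let \(Y\) be the square matrix with
rows \(X^\pi(s,\sigma(s))\). Directly from the definitions,
\begin{equation}
I-\gamma P^\sigma=(I-Y)(I-\gamma P^\pi),
\qquad
X^\sigma(s,a)(I-Y)=X^\pi(s,a)-X^\pi(s,\sigma(s)).
\label{eq:change}
\end{equation}
So \(I-Y\) is invertible. If \(\pi'\) differs from \(\pi\) only at \(t\), and
\(y=X^\pi(t,\pi'(t))\), this reads
\begin{equation}
I-\gamma P^{\pi'}=(I-e_ty)(I-\gamma P^\pi),
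\qquad
X^\pi(s,a)=X^{\pi'}(s,a)(I-e_ty)\quad(s\ne t).
\label{eq:switch}
\end{equation}

\begin{lemma}
\label{lem:invariant}
For any fixed \(\pi\), we have \(P\eqsa Q\) if and only if
\(X_P^\pi=X_Q^\pi\).
\end{lemma}

\begin{proof}
Put \(L=G_Q^\pi(I-\gamma P^\pi)\in\mathcal G\). Then \(Q\) and \(\Phi_L(P)\)
agree on the rows used by \(\pi\). They agree on the row \((s,a)\) exactly
when \((Q_{s,a}-Q_{s,\pi(s)})L=P_{s,a}-P_{s,\pi(s)}\), which says that
\(X_Q^\pi(s,a)=X_P^\pi(s,a)\). Apply Theorem~\ref{thm:batra}.
\end{proof}

Zeros in the kernel can remove the matrix \(L\) altogether. Say that \(P\)
has \emph{avoidable successors} if for all states \(s,t\) there is an action
\(a\) with \(P_{s,a}(t)=0\).

\begin{lemma}
\label{lem:avoid}
If \(P\) has avoidable successors and \(P\eqsa Q\), then \(Q=P\).
\end{lemma}

\begin{proof}
Write \(Q=\Phi_L(P)\). For each \(t\), choose \(\pi\) with \(P^\pi e_t=0\).
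Then \(Le_t=G_Q^\pi e_t\ge e_t\). Hence \(L\ge I\) entrywise, and
\(L\one=\one\) forces \(L=I\).
\end{proof}

\subsection{General position}

\begin{definition}
A kernel is in \emph{general position} if, for every \(\pi\), all minors of
\(X^\pi\) of order less than \(n\) are nonzero.
\end{definition}

\begin{lemma}
\label{lem:generic}
Fix \(\pi\). Under \(P\mapsto X_P^\pi\), null subsets of \(\mathcal X\) have
null preimages. Almost every kernel is in general position, and the remaining
kernels are mapped into a proper algebraic subset of \(\mathcal X\).
\end{lemma}

\begin{proof}
On strictly positive kernels, \(P\mapsto(P^\pi,X^\pi)\) is a diffeomorphism
onto an open set, with inverse
\begin{equation}
P_{s,a}=P_{s,\pi(s)}+\tfrac1\gamma X^\pi(s,a)(I-\gamma P^\pi).
\label{eq:inverse}
\end{equation}
This proves the first claim. A minor of order less than \(n\) is a nonzero
polynomial on \(\mathcal X\), so applying the first claim to every policy
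proves the second. By \eqref{eq:change}, each such minor of each
\(X^\sigma\) is a polynomial in \(X^\pi\) divided by a power of
\(\det(I-Y)\). By the second claim, none of these polynomials is identically
zero. Their product defines the required subset.
\end{proof}

\section{State rewards at one state}
\label{sec:one}

Fix a state \(o\) with actions \(0,1,\dots,k-1\). Except in
Example~\ref{ex:binary}, this section assumes
\begin{equation}
k\ge3,\qquad
\text{some }t\ne o\text{ is a choice state},\qquad
k+|A(t)|\le n\quad(t\ne o).
\label{eq:H}
\end{equation}
In particular \(n\ge k+2\ge5\). The first lemma shows how a change of action
at \(t\) can be reconstructed from comparisons made elsewhere.

\begin{lemma}
\label{lem:bend}
Let \(P\) be in general position. Let \(\pi\ne\pi'\) differ only at \(t\),
and put \(y=X^\pi(t,\pi'(t))\). Take \(j\) rows \(x_1,\dots,x_j\) of
\(X^\pi\) at states other than \(t\), where \(2\le j\le n-2\), and let
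\(x_i'\) be the corresponding rows of \(X^{\pi'}\). Put
\(W=\bigcap_i\ker x_i\) and \(W'=\bigcap_i\ker x_i'\).
\begin{enumerate}
\item \(W+W'=W\oplus\R e_t\), and this space contains no \(e_u\) with
\(u\ne t\).
\item The row \(y\) is the only common point of the two lines
\(x_i'/x_i'(t)+\R x_i\), \(i=1,2\).
\end{enumerate}
Hence the hyperplanes \(\ker x_i\) and \(\ker x_i'\) determine both \(t\) and
\(y\).
\end{lemma}

\begin{proof}
By \eqref{eq:switch}, \(W'=(I-e_ty)W\). The rows \(x_1,\dots,x_j,y\) are
independent, so \(y\) does not vanish on \(W\). Also \(e_t\notin W\), since
\(x_1(t)\ne0\). This gives \(W+W'=W\oplus\R e_t\). If
\(e_u-\lambda e_t\in W\) with \(u\ne t\), then the minor of \(x_1,x_2\) in
columns \(u,t\) vanishes, which is excluded.

Equation \eqref{eq:switch} also gives \(x_i=x_i'-x_i'(t)y\), so \(y\) lies on
both lines. Their directions are independent, so they have no other common
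point. Rescaling \(x_i\) or \(x_i'\) does not change the lines.
\end{proof}

The observed object to which we apply the lemma is the \emph{indifference set}
\[
T_P:=\{r\in\R^n:\Opt_{P,r}(o)=A(o)\}=B_P(E_P),
\qquad
E_P:=\{v:P_{o,0}v=\dots=P_{o,k-1}v\}.
\]
In general position \(\dim E_P=n-k+1\). Call a point of \(T_P\) \emph{flat}
if it has no tie outside \(o\), and a \emph{bend} if it has exactly one. In
the next lemma all policies choose action \(0\) at \(o\), and
\[
W_P^\pi:=(I-\gamma P^\pi)E_P=\bigcap_{a\ne0}\ker X^\pi(o,a).
\]

\begin{lemma}
\label{lem:surface}
Let \(P\) be in general position.
\begin{enumerate}
\item The points of \(T_P\) that are neither flat nor bends form a closed set
contained in finitely many subspaces of dimension \(n-k-1\).
\item Let \(r\) be flat, with optimal policy \(\pi\). Every small
neighbourhood of \(r\) in \(T_P\) spans \(W_P^\pi\). For \(a\ne0\), the
rewards near \(r\) for which both \(0\) and \(a\) are optimal at \(o\) span
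\(\ker X^\pi(o,a)\).
\item Let \(r\) be a bend, with optimal policies \(\pi,\pi'\). Each is optimal
at flat points arbitrarily close to \(r\). Every small neighbourhood of \(r\)
in \(T_P\) spans \(W_P^\pi+W_P^{\pi'}\), which has dimension \(n-k+2\).
\item Every action at every \(t\ne o\) is optimal on a nonempty relatively
open set of flat points.
\end{enumerate}
\end{lemma}

\begin{proof}
Optimal-action sets can only shrink under a small change of reward. A point
as in (i) annihilates at least \(k+1\le n-1\) rows of an influence matrix,
and any \(k+1\) rows are independent. This proves (i).

Near a flat point, \(B_P\) restricted to \(E_P\) equals \(I-\gamma P^\pi\),
which gives the first part of (ii). For nearby rewards \(r'\), action \(0\)
is optimal at \(o\) exactly when \(X^\pi(o,b)r'\le0\) for all \(b\). Action
\(a\) is then also optimal exactly when \(X^\pi(o,a)r'=0\). The rows at \(o\)
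are independent and vanish at \(r\), which gives the second part.

For each \(t\ne o\), the differences of transition rows at \(o\) and at
\(t\), taken relative to any policy, are independent, because there are fewer
than \(n\) of them. At a bend, the tied difference therefore takes both signs
on \(E_P\) nearby. With Lemma~\ref{lem:bend}, this proves (iii). The same
independence gives a point of \(E_P\) at which any prescribed action at \(t\)
is uniquely optimal. Flat points are open and dense in \(T_P\), so (iv)
follows.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:H}. For almost every kernel \(P\), and for every kernel
\(Q\) with the same action sets, the following are equivalent.
\begin{enumerate}
\item \(P\eqs^oQ\).
\item After renaming the actions of \(Q\) at states other than \(o\), we have
\(Q=\Phi_L(P)\) for some \(L\in\mathcal G\).
\item After such a renaming, \(P\eqsa Q\).
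\end{enumerate}
The equivalence also holds whenever both kernels are in general position. In
that case they may have different action sets away from \(o\), each subject
to \eqref{eq:H}, and \textup{(i)} forces the numbers of actions to agree.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:batra} shows that (ii) and (iii) are equivalent. They imply
(i), because a state reward is unaffected by renaming actions. Assume (i),
and suppose first that both kernels are in general position. They have the
same indifference set \(T\).

\emph{Matching the bends.} Call \(r\in T\) regular if, for each of the two
kernels, it is either flat or a bend. The regular points are open in \(T\).
By Lemma~\ref{lem:surface}(i), the piecewise linear map \(B_P^{-1}\) sends
the other points into finitely many subspaces of codimension at least two in
\(E_P\). Hence the regular points are connected and dense. Flat points and
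bends are distinguished by the dimension spanned by their small
neighbourhoods, so a regular point has the same type for both kernels.

Consider policies choosing \(0\) at \(o\). At a regular flat point, let
\(\pi\) and \(\sigma\) be the optimal policies for \(P\) and \(Q\). By
Lemma~\ref{lem:surface}(ii),
\begin{equation}
\ker X_P^\pi(o,a)=\ker X_Q^\sigma(o,a)\qquad(a\ne0).
\label{eq:kernels}
\end{equation}
Attach to this point the matrix \(G_Q^\sigma(I-\gamma P^\pi)\in\mathcal G\).

At a regular bend there are two optimal policies \(\pi,\pi'\) for \(P\), and
two optimal policies \(\sigma,\sigma'\) for \(Q\). We have
\(W_P^\pi\ne W_P^{\pi'}\) and \(W_Q^\sigma\ne W_Q^{\sigma'}\). So by
\eqref{eq:kernels}, the policies can be named so that the pairs occurring at
nearby flat points are exactly \((\pi,\sigma)\) and \((\pi',\sigma')\). Both
pairs satisfy \eqref{eq:kernels}. By Lemma~\ref{lem:bend}, the two switches
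occur at the same state \(t\) and have the same row \(y\). Now
\eqref{eq:switch} gives
\[
G_Q^{\sigma'}(I-\gamma P^{\pi'})
=G_Q^\sigma(I-e_ty)^{-1}(I-e_ty)(I-\gamma P^\pi)
=G_Q^\sigma(I-\gamma P^\pi).
\]
The attached matrix thus extends to a locally constant function on the
regular points. It is therefore one matrix \(L_0\), and every pair
\((\pi,\sigma)\) that occurs satisfies
\begin{equation}
(e_s^{\tr}-\gamma Q_{s,\sigma(s)})L_0=e_s^{\tr}-\gamma P_{s,\pi(s)}
\qquad(s\in S).
\label{eq:rows}
\end{equation}

\emph{The rows away from \(o\).} By Lemma~\ref{lem:surface}(iv), every action
of either kernel at \(t\ne o\) occurs in such a pair. So \(Q\) and
\(\Phi_{L_0}(P)\) have the same set of rows at \(t\). In general position,
different actions have different rows. This gives the required renaming.

\emph{The rows at \(o\).} Repeat the argument with any action \(a\) in place
of \(0\). It gives \(L_a\in\mathcal G\) with
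\(Q_{o,a}=\Phi_{L_a}(P)_{o,a}\). The optimal actions away from \(o\) are the
same as before, so \eqref{eq:rows} yields
\[
(e_t^{\tr}-\gamma Q_{t,c})(L_a-L_0)=0
\qquad(t\ne o,\ c\in A(t)).
\]
Fix a policy \(\sigma\). Taking \(c=\sigma(t)\) shows that every column of
\(L_a-L_0\) is a multiple of \(G_Q^\sigma e_o\). At a choice state
\(t\ne o\), with \(c\ne\sigma(t)\),
\[
(e_t^{\tr}-\gamma Q_{t,c})G_Q^\sigma e_o=-X_Q^\sigma(t,c)e_o\ne0.
\]
Hence \(L_a=L_0\). This proves (ii) when both kernels are in general
position.

\emph{Arbitrary \(Q\).} It remains to show that almost no \(P\) in general
position satisfies (i) with a kernel \(Q\) outside general position. Fix
\(\pi\), and let \(\mathcal R\subset\mathcal X^2\) consist of the pairs
\((X_Q^\pi,X_P^\pi)\) arising from such kernels. This set is semialgebraic,
by the Tarski--Seidenberg theorem.

Suppose that \((Q,P)\) and \((Q',P')\) give the same first coordinate. Then
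\(Q\eqsa Q'\) by Lemma~\ref{lem:invariant}, so \(P\eqs^oP'\). By the case
already proved, \(X_{P'}^\pi\) is the influence matrix of one of the finitely
many renamings of \(P\). The first projection of \(\mathcal R\) therefore has
finite fibres. Its image lies in a proper algebraic set by
Lemma~\ref{lem:generic}. A semialgebraic map cannot raise dimension, and it
preserves dimension when its fibres are finite~\cite{bcr1998}. Thus
\(\dim\mathcal R<\dim\mathcal X\), and the second projection of
\(\mathcal R\) is null. By Lemma~\ref{lem:generic}, the exceptional kernels
\(P\) form a null set.
\end{proof}

\begin{example}
\label{ex:binary}
Two actions at \(o\) do not suffice. Let \(P\) be strictly positive, with
\(A(o)=\{0,1\}\) and \(d=P_{o,1}-P_{o,0}\ne0\). Take a choice state
\(t\ne o\), a policy \(\pi\), and \(c\ne\pi(t)\). For small \(\lambda\), let
\(Q_\lambda\) be obtained by adding \(\lambda d\) to the row \((t,c)\).

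The homeomorphisms \(B_P\) and \(B_{Q_\lambda}\) agree on \(\ker d\), so the
indifference sets coincide. Each map sends the two open half-spaces onto the
two components of the complement. By continuity in \(\lambda\), they do so in
the same order. Hence \(P\eqs^oQ_\lambda\). The matrices
\(X^\pi_{Q_\lambda}\) are all different, so these kernels lie in infinitely
many state--action classes.
\end{example}

\subsection{Recovery from polynomially many queries}

A \emph{query} submits a rational state reward \(r\) and receives the set
\(\Opt_{P,r}(o)\). Call \(P\) \emph{separated} if it is in general position
and \(X^\pi(o,a)\) is never proportional to \(X^\sigma(o,a)\) for distinct
policies with \(\pi(o)=\sigma(o)\ne a\).

Almost every kernel is separated. Indeed, by \eqref{eq:change},
proportionality makes \(X^\pi(o,a)\) a left eigenvector of \(Y\), and \(Y\)
is built from other rows of \(X^\pi\). If \(\sigma(t)\ne\pi(t)\), then
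\((e_t-e_o)^{\tr}Y\) has no zero entry. So \(Y\) is not a scalar on zero-sum
rows, and its eigenvectors among them lie in finitely many proper subspaces.

For a policy \(\pi\) and an action \(a\ne\pi(o)\), the \emph{sheet}
\(C_{\pi,a}\) is the set of state rewards for which \(\pi\) is optimal and
the only tie is between \(\pi(o)\) and \(a\). A nonempty sheet is a
relatively open convex cone in \(\ker X^\pi(o,a)\). Define
\[
h_s^\pi(z):=\max_{c\in A(s)}X^\pi(s,c)z,
\qquad
\Gamma_{\pi,a}:=\{z:X^\pi(o,a)z=0,\ X^\pi(o,b)z\le0\text{ for all }b\}.
\]
Then
\begin{equation}
B_P(G^\pi z)=z-h^\pi(z).
\label{eq:chart}
\end{equation}
Let \(\ell\) bound the binary lengths of \(\gamma\) and the entries of \(P\).
Call a rational object \emph{short} if its length is polynomial in \(N\) and
\(\ell\). The next lemma is proved in Appendix~\ref{app:supp}, which also
describes the routines (S1)--(S3) for choosing generic points, bisecting, and
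finding facets.

\begin{lemma}
\label{lem:walk}
Let \(P\) be rational and separated. Suppose we know a short point of
\(C_{\pi,a}\) and the span of this sheet. Given a short \(z\) in the span, we
can compute \(h^\pi(z)\) if \(z\in\Gamma_{\pi,a}\), and otherwise a facet
inequality of \(\Gamma_{\pi,a}\) that \(z\) violates. The time and the number
of queries are polynomial in \(N\) and \(\ell\).
\end{lemma}

\begin{theorem}
\label{thm:algorithm}
Assume \eqref{eq:H}, and let \(P\) be rational and separated. There is a
deterministic algorithm which, given \(n,N,\ell,\gamma\) and two short state
rewards with disjoint optimal-action sets at \(o\), outputs a kernel that is
state--action equivalent to \(P\) up to renaming actions away from \(o\). Its
running time and number of queries are polynomial in \(N\) and \(\ell\).
\end{theorem}

\begin{proof}
\emph{Finding a sheet.} Perturb the two rewards generically, so that they
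have no tie and each point between them has at most one. Bisection finds a
point at which the answer changes. It lies in a sheet \(C_{\pi,a}\).
Bisecting small translates of a small segment around this point gives the
span of the sheet.

\emph{Reaching the indifference set.} Start with \(Z\) equal to this span.
Apply Lemma~\ref{lem:walk} to a basis of \(Z\) and its negatives. If an
inequality is returned, intersect \(Z\) with its kernel and repeat. After at
most \(k-2\) intersections, \(Z=\bigcap_b\ker X^\pi(o,b)\). For a generic
\(z\in Z\), equation \eqref{eq:chart} then gives a flat point \(r_*\) of
\(T_P\).

Let \(\rho_a\) be the optimal policy at \(r_*\) that chooses \(a\) at \(o\).
Near \(r_*\), action \(a\) is optimal on a cone whose \(k-1\) facets have the
independent normals \(X^{\rho_a}(o,b)\). A generic perturbation of \(r_*\) is
interior to one of these cones, and (S3) finds all its facets. Crossing each
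facet gives an interior point of each other cone, where we repeat (S3). We
now know a point and the span of every sheet \(C_{\rho_a,b}\), and we know
every cone \(\Gamma_{\rho_a,b}\).

\emph{The rows away from \(o\).} Put \(\rho=\rho_0\) and \(W=W_P^\rho\), and
fix \(t\ne o\). Lemma~\ref{lem:walk} evaluates \(h_t^\rho\) on
\(\Gamma_{\rho,1}\) and \(\Gamma_{\rho,2}\). Both cones contain \(W\), and
together they span \(\R^n\). So if \(z\in W\) has a unique maximizing action
\(c\), difference quotients at \(z\) give the whole row \(X^\rho(t,c)\).

A generic \(z\in W\) supplies a first row. Given some rows, take \(z\)
generic in the subspace of \(W\) on which they all agree. The differences of
the rows at \(t\) are independent on \(W\). Hence, if an action is missing,
then at \(z\) or at \(-z\) a missing action is the unique maximizer, and
\(h_t^\rho\) exceeds the value of the known rows. Repeating this finds every
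row at \(t\). The zero row belongs to \(\rho(t)\).

\emph{The rows at \(o\).} For \(a\ne0\), repeat the last step with \(\rho_a\)
in place of \(\rho\). Fix a nonzero row \(w=X^\rho(t,c)\) with \(t\ne o\),
and let \(w'=X^{\rho_a}(t,c)\). By \eqref{eq:switch},
\[
w=w'-w'(o)X^\rho(o,a).
\]
So \(w'\) is recognized as the only row found at \(t\) that agrees with \(w\)
on \(W\). Since \(w'(o)\ne0\), the equation gives \(X^\rho(o,a)\).

We now have \(X^\rho\). Formula \eqref{eq:inverse} is affine in the unknown
stochastic matrix \(P^\rho\), so linear programming finds a kernel with this
influence matrix. Lemma~\ref{lem:invariant} completes the proof.
\end{proof}

\section{State rewards at every state}

When all states are observed, weaker hypotheses suffice. They allow any
number of actions, and they allow sparse rows.

Call \(P\) \emph{transversal} if, for every \(\pi\), every set of at most
three rows of \(X^\pi\) is independent. Equivalently, the corresponding
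differences \(P_{s,a}-P_{s,\pi(s)}\) are independent. A \emph{crossing at}
\(t\) is a point with exactly two ties, one at \(t\) and one at some
\(s\ne t\). It is \emph{visible} if \(X^\pi(s,b)e_t\ne0\) for some optimal
policy \(\pi\), where \(b\) is the other optimal action at \(s\).

Let \(\Sigma_t\) be the set of values \(v\) with a tie at \(t\), and let
\(\Sigma_t^\circ\) be its subset with at most two ties in total.

\begin{lemma}
\label{lem:connected}
If \(P\) is transversal and \(t\) is a choice state, then \(\Sigma_t^\circ\)
is connected and dense in \(\Sigma_t\).
\end{lemma}

\begin{proof}
The set \(\Sigma_t\) is the union of the normal cones of the edges of
\(\conv\{P_{t,c}:c\in A(t)\}\). Each cone is convex of dimension \(n-1\). The
deleted points lie in finitely many subspaces of dimension \(n-3\), so what
remains of each cone is connected and dense in it. If two edges lie in a
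two-dimensional face, their cones share a face of dimension \(n-2\), which is
not entirely deleted. Any two edges are joined by a chain of such steps,
because a polytope and its vertex figures have connected graphs.
\end{proof}

\begin{theorem}
\label{thm:all-states}
Let \(P\) be transversal, with a visible crossing at every choice state. A
kernel \(Q\) satisfies \(P\eqs Q\) if and only if there is
\(L\in\mathcal G\) such that, for every \((s,a)\), the rows \(Q_{s,a}\) and
\(\Phi_L(P)_{s,a}\) lie in the relative interior of the same face of
\[
\conv\{\Phi_L(P)_{s,b}:b\in A(s)\}.
\]
In particular, if each \(P_{s,a}\) is a vertex of
\(\conv\{P_{s,b}:b\in A(s)\}\), then \(P\eqs Q\) if and only if \(P\eqsa Q\).
\end{theorem}

\begin{proof}
If the condition holds, \(Q\) and \(\Phi_L(P)\) have the same polytopes. So
\(\Phi_L(P)\) is a kernel, the two maps \(B\) agree, and so do the
maximizing actions. Theorem~\ref{thm:batra} gives \(P\eqs Q\).

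Conversely, assume \(P\eqs Q\), and put \(L_\pi=G_Q^\pi(I-\gamma P^\pi)\). If
\(\pi\) is optimal for \(r=B_P(v)\), then \(V^*_{Q,r}=L_\pi v\). Consider a
point with exactly one tie, at \(t\), and let \(\pi,\pi'\) be the optimal
policies. Put \(f=P_{t,\pi'(t)}-P_{t,\pi(t)}\). The two matrices agree on an
open part of \(\ker f\), so
\[
L_{\pi'}-L_\pi=uf
\]
for a unique column \(u\). Exchanging \(\pi\) and \(\pi'\) leaves \(u\)
unchanged.

We claim that \(u\) depends only on \(t\). The argument is the one used to
show that polytopes with triangular two-dimensional faces are
indecomposable~\cite{shephard1963}. Around a point with two ties, the
successive differences of the matrices \(L_\pi\) sum to zero. At a crossing
with tied differences \(f\) and \(d\), this reads
\((u-u')f+(w-w')d=0\), so \(u=u'\). At a three-way tie it reads
\(u_1f_1+u_2f_2+u_3f_3=0\), where \(f_1+f_2+f_3=0\) and \(f_1,f_2\) are
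independent, so \(u_1=u_2=u_3\). Thus \(u\) extends to a locally constant
function on \(\Sigma_t^\circ\), and Lemma~\ref{lem:connected} proves the
claim.

We evaluate \(u\) at a visible crossing. Take \(\pi,s,b\) as in the
definition, and let \(\pi'\) use the other optimal action at \(t\). Put
\(d=P_{s,b}-P_{s,\pi(s)}\), and write \(d_Q,f_Q\) for the corresponding
differences of \(Q\). Then
\[
(I-\gamma Q^\pi)(L_{\pi'}-L_\pi)=\gamma e_t(f_QL_{\pi'}-f),
\]
so \(u=\mu G_Q^\pi e_t\) for a scalar \(\mu\). The tie at \(s\) occurs for
the same rewards under both kernels. Hence \(d_QL_\pi\) and \(d_QL_{\pi'}\)
each vanish on an open part of \(\ker d\), and so on all of it. Since \(f\)
does not vanish there, \(d_Qu=0\). Moreover \(d_QL_\pi=\lambda d\), and
\(\lambda\ne0\) because \(\pi(s)\) is uniquely optimal at some nearby points.
Therefore
\[
0=d_Qu=\mu\,d_QL_\pi G_P^\pi e_t=\mu\lambda\,dG_P^\pi e_t .
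\]
Visibility gives \(\mu=0\), so \(u=0\).

The points with at most one tie form a connected set, so all policies optimal
at such points have the same matrix \(L\). Each action whose row is a vertex
is used by one of these policies. Hence \(Q_{s,a}=\Phi_L(P)_{s,a}\) for such
actions. Finally, by continuity \(V^*_{Q,r}=LV^*_{P,r}\) for all state
rewards. So for every \(w\), the same actions maximize \(Q_{s,a}w\) and
\(\Phi_L(P)_{s,a}w\), and they include a vertex. The two polytopes are
therefore equal, and corresponding rows lie in exactly the same faces.
\end{proof}

\begin{corollary}
\label{cor:generic-all}
Suppose \(n\ge4\) and there are at least two choice states. Then
Theorem~\ref{thm:all-states} applies to every \(P\) in general position. If
also \(|A(s)|\le n\) for all \(s\), then \(P\eqs Q\) if and only if
\(P\eqsa Q\), for every kernel \(Q\).
\end{corollary}

\begin{proof}
The kernel is transversal and every crossing is visible. Suppose a choice
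state \(t\) has no crossing, and take another choice state \(s\). There is no
tie at \(s\) on \(\Sigma_t^\circ\), so by Lemma~\ref{lem:connected} one action
at \(s\) is optimal throughout \(\Sigma_t\). Hence some difference \(d\) of
rows at \(s\) is nonnegative on \(\Sigma_t\). The half-space \(\{dv<0\}\) then
has no tie at \(t\), so some difference of rows at \(t\) is positive on all
of it. That difference is parallel to \(d\), contradicting transversality.
For the last claim, at most \(n\) rows at one state are affinely independent,
so all are vertices.
\end{proof}

\begin{corollary}
\label{cor:sparse}
Let \(P\) be transversal, with avoidable successors and with every row a
vertex. Suppose that \(P_{s,a}(s)=0\) for all \(s,a\), and that every state
is a possible successor of some action. Then \(P\eqs Q\) implies \(Q=P\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:all-states} and Lemma~\ref{lem:avoid}, it suffices to
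find a visible crossing at each state \(t\). Let \(\varphi^\pi\) be the unique
solution of
\[
\varphi(t)=1,\qquad \varphi(s)=\gamma P_{s,\pi(s)}\varphi\quad(s\ne t).
\]
It is a positive multiple of \(G^\pi e_t\), and it does not depend on
\(\pi(t)\). It is also unchanged by the switch at \(s\) in a crossing that is
not visible. If no crossing at \(t\) were visible, \(\varphi^\pi\) would
therefore be the same for all policies optimal somewhere on
\(\Sigma_t^\circ\).

Avoidable successors make \(t\) a choice state, and \(P_{t,c}e_t=0\) for all
\(c\). So both \(e_t\) and \(-e_t\) lie in \(\Sigma_t\). A policy optimal near
\(v=-e_t\) never enters \(t\), and has \(\varphi^\pi=e_t\). A policy optimal
near \(v=e_t\) enters \(t\) from some other state, and has
\(\varphi^\pi\ne e_t\). Since \(\Sigma_t^\circ\) is dense in \(\Sigma_t\),
this is a contradiction.
\end{proof}

For instance, give each state at least two actions, with disjoint supports of
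size at least four that omit the state itself, and let every state occur in
some support. Each row then varies independently in at least three
dimensions, so almost every kernel with these supports is transversal. State
rewards identify it among all kernels, with no prior knowledge of the
supports.

\begin{example}
The bound \(n\ge4\) in Corollary~\ref{cor:generic-all} cannot be lowered.
Take three states with three actions each, and a strictly positive kernel in
general position. Modulo constants, the state rewards form a plane, which
nine rays divide into regions of constant optimal policy. The cyclic order of
the regions persists under perturbation. Locally, the optimal actions
therefore depend only on nine angles, which are analytic functions of
\(X^\pi\). Since \(\dim\mathcal X=12\), the constant rank theorem shows that
almost every such kernel is state-reward equivalent to a family of
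state--action classes of dimension at least three.
\end{example}

\section{State--action rewards at one state}

With state--action rewards, the observer can dictate the continuation policy.
This gives a classification for all kernels. Fix a choice state \(o\) and a
policy \(\pi\). Draw an arrow \(s\to t\) if \(X_P^\pi(s,a)e_t\ne0\) for some
\(a\). Let \(R\) be the set of states reachable from \(o\) along arrows,
including \(o\).

\begin{lemma}
\label{lem:closed}
For every policy \(\sigma\) and every \(s\in R\), the row \(X^\sigma(s,a)\)
is supported in \(R\). It depends only on the restriction of \(\sigma\) to
\(R\) and on the rows of \(X^\pi\) at states in \(R\).
\end{lemma}

\begin{proof}
The rows of \(X^\pi\) at states in \(R\) are supported in \(R\). Hence
\(I-Y\) in \eqref{eq:change} is block triangular, and only its \(R\times R\)
block enters the formula for \(X^\sigma(s,a)\).
\end{proof}

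\begin{theorem}
\label{thm:sa-one}
For any kernels \(P,Q\) with the same action sets, the following are
equivalent.
\begin{enumerate}
\item \(P\eqsa^oQ\).
\item \(X_P^\pi(s,a)=X_Q^\pi(s,a)\) for all \(s\in R\) and \(a\in A(s)\).
\item \(P\eqsa^sQ\) for all \(s\in R\).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Take a policy \(\sigma\), an action \(a\ne\sigma(o)\), and
\(z\in\R^n\). Set \(r^\sigma=z\) and \(r(o,a)=z(o)-X_P^\sigma(o,a)z\).
Penalize all other actions so heavily that they are optimal under neither
kernel. Both \(\sigma(o)\) and \(a\) are optimal under \(P\), and hence under
\(Q\). Since \(z\) is arbitrary, \eqref{eq:advantage} gives
\begin{equation}
X_P^\sigma(o,a)=X_Q^\sigma(o,a)\qquad\text{for all }\sigma,a.
\label{eq:observed-rows}
\end{equation}

Suppose (ii) fails. Take a shortest path \(o=s_0\to\dots\to s_{j+1}=t\) to a
state at which \(X_P^\pi\) and \(X_Q^\pi\) differ. Choose rows
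\(x_i=X_P^\pi(s_i,a_i)\) with \(x_i(s_{i+1})\ne0\). By minimality these rows
are the same for \(Q\), and \(x_i(s_l)=0\) for \(l>i+1\). Obtain \(\sigma\)
from \(\pi\) by choosing \(a_i\) at \(s_i\) for \(1\le i\le j\). The matrix
\(Y\) in \eqref{eq:change} is then the same for both kernels, and
\(\nu=X^\sigma(o,a_0)\) satisfies
\[
\nu=x_0+\sum_{i=1}^j\nu(s_i)x_i .
\]
If \(\nu(t)=0\), evaluation at \(s_{j+1},\dots,s_2\) gives successively
\(\nu(s_j)=\dots=\nu(s_1)=0\). Evaluation at \(s_1\) then gives
\(x_0(s_1)=0\), which is false. So \(\nu(t)\ne0\).

For \(c\in A(t)\), let \(\sigma'\) be \(\sigma\) with \(c\) chosen at \(t\),
and put \(\nu'=X^{\sigma'}(o,a_0)\). By \eqref{eq:switch},
\(\nu=\nu'-\nu'(t)X^\sigma(t,c)\), and in particular \(\nu'(t)\ne0\). By
\eqref{eq:observed-rows}, \(X^\sigma(t,c)\) is therefore the same for both
kernels. So is \(X^\pi(t,c)=X^\sigma(t,c)(I-Y)\). This contradicts the choice
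of \(t\), and proves (ii).

Now assume (ii) and fix a reward. Let \(\sigma\) be optimal under \(P\). Let
\(\tau\) be optimal under \(Q\) in the process where the actions on \(R\) are
fixed to those of \(\sigma\). The advantages of \(\tau\) outside \(R\) are
nonpositive. On \(R\) they equal the advantages of \(\sigma\) under \(P\), by
Lemma~\ref{lem:closed} and \eqref{eq:advantage}. So \(\tau\) is optimal under
\(Q\), with the same zero advantages on \(R\). This proves (iii), which
contains (i).
\end{proof}

\begin{corollary}
Suppose \(P\) has avoidable successors, and every state can be reached from
\(o\) by transitions of positive probability. Then \(P\eqsa^oQ\) implies
\(Q=P\). This applies to every deterministic kernel in which each state is
reachable from \(o\) and has at least two distinct successors.
\end{corollary}

\begin{proof}
Let \(s\in R\) and \(P_{s,a}(t)>0\). Choose \(\sigma\) with
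\(P^\sigma e_t=0\). Then \(G^\sigma e_t=e_t\), so
\(X^\sigma(s,a)e_t=\gamma P_{s,a}(t)>0\), and Lemma~\ref{lem:closed} gives
\(t\in R\). Hence \(R=S\). Apply Theorem~\ref{thm:sa-one} and
Lemma~\ref{lem:avoid}.
\end{proof}

\section{Limitations and open problems}

\subsection*{Structured kernels}
Theorem~\ref{thm:main} concerns almost every kernel, and does not cover
deterministic or very sparse environments. There a change of plan may leave
the indifference set unbent. Theorem~\ref{thm:all-states} covers many sparse
kernels, but a description of the state-reward class of an arbitrary kernel
is still missing.

\subsection*{Exact optimality}
The algorithm sees exact ties and uses rewards with polynomially many bits.
It gives no guarantee for an agent with a fixed positive regret. Such a
guarantee would have to account for states whose influence on \(o\) is small.

\subsection*{The two starting rewards}
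Every action at \(o\) is optimal on an open set of rewards, but that set may
be hard to find. This is why Theorem~\ref{thm:algorithm} takes two rewards
with different answers as input. We have not determined the cost of finding
them.

\section{Conclusion}

For almost every kernel satisfying \eqref{eq:H}, the choice at one state
under state rewards determines the same model as the choices at all states
under state--action rewards, apart from the names of unobserved actions. The
model can also be extracted efficiently. Confining an optimal agent to one
three-way decision therefore does not reduce what its behaviour must encode
about the environment, provided the decision is correct for every state
reward.

\appendix
\section{Supplementary results}
\label{app:supp}

\subsection{Exact search}

By Cramer's rule, all influence matrices are short. So are the reduced
echelon bases of subspaces cut out by their rows, and we store subspaces in
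this form. We use three standard routines; see \cite{gls1988} for the
underlying rounding methods.

\begin{enumerate}[label=(S\arabic*)]
\item \emph{Generic points.} Let \(p\) be a short point of a subspace with
short basis \(w_1,\dots,w_j\). Given a polynomial bound on lengths, there is
a computable short \(\varepsilon>0\) with the following property. Every
linear form within the bound has, at \(p+\sum_i\varepsilon^iw_i\), the sign
of its first nonzero value on \(p,w_1,\dots,w_j\). This \emph{generic}
perturbation preserves strict inequalities and avoids all proper subspaces
defined by such forms.

\item \emph{Bisection.} Suppose a test depends only on the signs of short
linear forms, and differs at the ends of a short segment. Its breakpoints are
rationals of bounded length. Bisection followed by continued-fraction
rounding finds one exactly.

\item \emph{Facets.} Call a closed cone \(K\) defined by short inequalities
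\emph{accessible} if we have its span, a short relative interior point, and a
membership test. Bisection finds where a ray leaves \(K\). A ray with generic
interior origin leaves through the relative interior of a facet, if it leaves
at all. The exit points of its small translates then span that facet, which
is thus accessible. The tangent cone at a short point \(p\in K\) is also
accessible, by testing \(p+\varepsilon z\).

Given some facets, we can find another with an independent equation whenever
one exists. In that case some basis vector \(z\) of the intersection of their
spans has \(z\notin K\) or \(-z\notin K\), and we follow a ray in that
direction.
\end{enumerate}

\subsection{Following a line of values}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Assume \(\pi(o)=0\). All policies below choose \(0\) at \(o\), and we write
\(C_\sigma\) for \(C_{\sigma,a}\) and \(H_\sigma\) for its span. Any four rows
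of an influence matrix are independent, since \(n\ge5\). So the relative
interior of a facet of \(\overline{C_\sigma}\) has exactly one additional
tie, and that of a face of codimension two has exactly two. Call a facet a
\emph{crease} if its additional tie is not at \(o\). One query decides this.

\emph{Testing membership.} Suppose we know \(H_\sigma\) and a point of
\(C_\sigma\). A generic \(r\in H_\sigma\) lies in \(C_\sigma\) exactly when
the answer to \(r\) is \(\{0,a\}\). Indeed, suppose this is the answer and
\(\tau\) is optimal. Then \(X^\tau(o,a)\) vanishes at \(r\), hence on
\(H_\sigma\), and separation gives \(\tau=\sigma\). A point of \(H_\sigma\)
lies in \(\overline{C_\sigma}\) exactly when its generic perturbation lies in
\(C_\sigma\), where \(w_1\) is the known point. So \(\overline{C_\sigma}\) is
accessible.

\emph{Crossing a crease.} Let \(p\) be relatively interior to a crease \(F\),
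with optimal policies \(\sigma,\sigma'\). Draw a small square around \(p\) in
a plane complementary to the span of \(F\). Its boundary meets \(C_\sigma\)
once and \(C_{\sigma'}\) once. The answers on the two remaining arcs are
\(\{0\}\) and \(\{a\}\). We know the first point, so bisection along the rest
of the boundary finds the second. Together with \(F\), it spans
\(H_{\sigma'}\). Thus \(\overline{C_{\sigma'}}\) is accessible too.

\emph{Finding the state that switches.} Let \(t\) be the state at which
\(\sigma\) and \(\sigma'\) differ. Use (S3) to list facets of \(F\) with
independent equations. Each lies in exactly one other facet \(U\) of
\(\overline{C_\sigma}\), and in exactly one other facet \(U'\) of
\(\overline{C_{\sigma'}}\). We find these by applying (S3) to the tangent
cones at one of its relative interior points.

If the new tie is a third action at \(t\), then \(U\) and \(U'\) are creases
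leading to the same sheet. Otherwise they are not creases, or they lead to
sheets with different policies and hence different spans. We can therefore
distinguish the two cases. The first occurs at most \(|A(t)|-2\) times. The
list cannot end with only such facets. For \(b\ne0,a\), the row
\(X^\sigma(o,b)\) is nonpositive on \(F\), so on the span of \(F\) it is a
combination of facet equations. But it is independent of \(X^\sigma(o,a)\)
and the rows at \(t\).

In the second case, the span of \(U\) is the common kernel of two rows of
\(X^\sigma\) at states other than \(t\). The span of \(U'\) is the common
kernel of the corresponding rows of \(X^{\sigma'}\). By
Lemma~\ref{lem:bend}(i), the only coordinate vector in the sum of these spans
is \(e_t\). This identifies \(t\).

\emph{Following the line.} Put \(\beta(z')=B_P(G^\pi z')\). By
\eqref{eq:chart}, \(\beta\) is the identity on \(C_\pi\). Take the segment
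from a generic point of \(C_\pi\) to \(z\). While it remains in
\(\Gamma_{\pi,a}\), its points other than \(z\) have at most one tie besides
that between \(0\) and \(a\). Its image under \(\beta\) is a broken line
passing through sheets and creases. There are fewer than \(N\) creases,
because along a line the maximizer in \(h_t^\pi\) changes at most
\(|A(t)|-1\) times.

While the image is in \(C_\sigma\), the map \(\beta\) agrees with the linear
isomorphism
\[
(I-\gamma P^\sigma)G^\pi:H_\pi\longrightarrow H_\sigma .
\]
Initially this is the identity. Across a crease at \(t\), its values change
by multiples of \(e_t\), and \(e_t\notin H_{\sigma'}\). So the new map is the
old one followed by projection onto \(H_{\sigma'}\) along \(e_t\). The
previous steps supply \(H_{\sigma'}\) and \(t\), so we can update the map and
find the next exit by bisection.

If we reach \(z\), we return \(h^\pi(z)=z-\beta(z)\). Otherwise we first leave
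through a facet that is not a crease. Pulling its inequality back through the
current map gives a facet inequality of \(\Gamma_{\pi,a}\) violated by \(z\).

Lengths do not accumulate along the path. Each current map is the restriction
of the short matrix displayed above. Each exit point is the image of the
intersection of the fixed segment with a short hyperplane. The auxiliary
searches restart from that point, and nest perturbations only to a fixed
depth. The whole computation is therefore polynomial in \(N\) and \(\ell\).
\end{proof}

\end{document}
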